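# A Short Proof of the Fotakis–Tzamos Characterization for 2-Facility Location Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic strategyproof mechanisms that place two facilities on the real line, use no payments, and approximate the total connection cost of $n$ agents within a bounded ratio. Fotakis and Tzamos proved that for $n\ge 5$, such a mechanism either has a unique dictator or always has facilities at the smallest and the largest reported location.

We give a short, self-contained proof of this theorem, valid for all $n\ge 4$. The statement is known to fail for $n=3$. The proof uses neither median voter schemes nor the classification of 3-agent mechanisms. It rests on one propagation lemma, which is applied in two settings. With three coalitions, the lemma shows that a middle coalition that receives a facility once receives one whenever the coalitions stand in the same order. With four coalitions, it shows that if this coalition is split in two, one of the parts inherits the property.

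## 1 Introduction

In a *2-Facility Location game* on the line, $n$ agents report their locations and a mechanism opens two facilities. Each agent pays her distance to the nearer facility, and lies if lying lowers that distance. We ask that the mechanism be *strategyproof*, so that lying never helps, and that its total cost be within a bounded factor of the optimum. The factor may depend on $n$. Following [3], we call a deterministic mechanism with both properties *nice*.

**Previous Work.** For one facility, Moulin [9] described the strategyproof rules for single-peaked preferences in terms of generalized medians. For two facilities, Procaccia and Tennenholtz [10] proposed Two-Extremes, which selects the smallest and the largest report and has approximation ratio $n-2$. Their constant lower bound for deterministic mechanisms was improved by Lu, Wang, and Zhou [7], and was then made linear in $n$ by Lu, Sun, Wang, and Zhu [6].

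Fotakis and Tzamos [3] closed the gap with a structure theorem. For $n\ge5$, a nice mechanism either selects the two extremes or has a unique *dictator*, an agent whose report is always a facility. The tight lower bound of $n-2$ follows in a few lines.

**Motivation and Contribution.** The proof in [3], which is the only one we know of, is long. Most of it classifies the nice mechanisms for three agents. To each agent, location, and side, it attaches a median voter scheme with a threshold and a preferred agent, and it then determines which combinations of these can coexist. This takes ten lemmas and an appendix of eight propositions. A further analysis, which treats coalitions of size $n-2$ separately, extracts the dictator.

We prove the theorem without this classification, and for every $n\ge4$ (Theorem 3.1). For each ordered partition $(A,B,C)$ of the agents, we record only whether $B$ *ever* receives a facility while standing between $A$ and $C$. If it does, we call the partition *central*. The proof has two main steps.

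1. In a central partition, $B$ *always* receives a facility while standing between $A$ and $C$ (Theorem 3.2).
2. If $(A,B'\cup B'',C)$ is central, then so is $(A\cup B',B'',C)$ or $(A,B',B''\cup C)$ (Lemma 5.1).

Repeating the second step shrinks the middle coalition to a single agent, who turns out to be the dictator. Both steps come from Lemma 2.3, which concerns two moving coalitions while all other agents stay fixed.

Several ingredients are borrowed, although we prove everything we use. Image sets are a standard tool [1], and their use for co-located coalitions comes from [6]. Lemma 2.3 generalizes Proposition 2.3 and Lemma 4.3 of [3], and its proof uses their device of placing an agent near the end of a hole in her image set. Lemma 5.2 is one of the moves in [3, Lemma 5.1]. Our passage to arbitrary instances, in Sections 4.2 and 6, follows [3, Section 6]. The two-step plan is modeled on field expansion and group contraction in Sen's proof of Arrow's theorem [11].

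The new parts are the direct proof of the first step and the splitting lemma that constitutes the second. The splitting lemma is also the reason that four agents suffice.

**Other Related Work.** Lu, Luo, and Zhang [5] study further structural properties of nice mechanisms on the line. Constant approximation ratios become possible with randomization [6, 8], or if strategyproofness is relaxed and the facilities may leave the line [4]. See [2] for a survey.

## 2 Notation, Definitions, and Preliminaries

**Instances and Mechanisms.** The set of agents is $N=\{1,\dots,n\}$, and an *instance* is a vector $x\in\mathbb R^n$. A mechanism $F$ assigns to $x$ two facilities $F_1(x)\le F_2(x)$. We write $y\in F(x)$ if $y$ is one of them. The *cost* of an agent is her distance to the nearer facility, and she is *covered* if her cost is zero.

**Nice Mechanisms.** A mechanism is *strategyproof* if no agent can bring the nearest facility closer to her true location by changing her own report. It is *nice* if, in addition, there is a finite $\rho$ such that on every instance the sum of the costs is at most $\rho$ times the smallest sum achievable with two facilities. From now on, $F$ is a nice mechanism with ratio $\rho$.

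**Coalitions.** A *coalition* is a nonempty set of agents at a common location. Other agents may be at that location too. When we *move* some agents, all other reports stay fixed.

**Symmetry.** Reflecting the line turns a nice mechanism into a nice mechanism. Hence every statement below has a mirror image, with left and right exchanged.

### 2.1 Useful Properties

**Proposition 2.1.**

- (a) *If an instance has at most two distinct locations, every agent is covered.*
- (b) *The cost of a coalition stays bounded as it moves along the line. In particular, $F_2\to+\infty$ as it moves to $+\infty$, and $F_1\to-\infty$ as it moves to $-\infty$.*
- (c) *A coalition cannot lower its cost by changing the reports of its members.*
- (d) *If $y$ is a facility, it remains one after any set of agents moves to $y$.*

*Proof.* In (a), the optimal cost is zero. In (b), the optimal cost stays bounded, because one facility can follow the coalition while the other stays put. For (c), start from the false reports and return the members to their true location $t$ one at a time. By strategyproofness, no step increases the distance from $t$ to the nearest facility. The same argument with $t=y$ gives (d). ∎

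Fix the reports of all agents outside a coalition $P$. The *image set* of $P$ consists of all points that occur as a facility for some location of $P$. A *hole* is a connected component of its complement.

**Proposition 2.2.** *The cost of $P$ equals its distance to its image set. If $P$ is not covered, it lies in a hole, and every hole is a bounded open interval $(l,r)$. If $P$ stands in $(l,\frac{l+r}2)$, its nearest facility is $l$. If it stands in $(\frac{l+r}2,r)$, its nearest facility is $r$.*

*Proof.* The first claim follows from Proposition 2.1(c). Thus $P$ is covered at every point in the closure of the image set, so the image set is closed. By Proposition 2.1(b), it is unbounded in both directions. Finally, in either half of a hole, the corresponding endpoint is the unique nearest point of the image set. ∎

Accordingly, moving $P$ *just right of* $l$ produces a facility at $l$, and moving it *just left of* $r$ produces one at $r$. By Proposition 2.1(d), any other agents may then be moved onto that facility without displacing it. We use these moves without further reference.

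### 2.2 A Propagation Lemma

Let $P$ and $Q$ be disjoint coalitions, and fix the reports of all other agents. Let $G(p,q)$ be the outcome of $F$ when $P$ is at $p$ and $Q$ is at $q$. Given a base point $z\in\mathbb R$ and $\eta>0$, call the pair $(p,q)$ *close* if
$$z<p<q\le p+\eta(p-z).$$

**Lemma 2.3.** *Suppose that*

- (i) *$t\in G(t,t)$ for all $t>z$, and*
- (ii) *$G_1(p,q)<2p-q$ for all close pairs $(p,q)$.*

*If $G_2(b,c)=b$ for some $z<b<c$, then $p\in G(p,q)$ for all $p\ge b$ and all $q\in\mathbb R$.*

*Proof.* Consider a close pair $(p,q)$. By (i), each of $P$ and $Q$ can obtain a facility at the location of the other, so both have cost at most $q-p$. By (ii), the left facility is farther than this from both. Therefore, at every close pair,
$$G_2(p,q)\text{ is the unique nearest facility of both }P\text{ and }Q,\quad\text{and}\quad p\le G_2(p,q)\le q. \tag{1}$$
Let $T$ be the set of all $t>z$ such that $G_2(t,q)=t$ for some $q>t$. By hypothesis, $b\in T$.

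*Step 1: If $t\in T$, then $G_2(t,q)=t$ for every close pair $(t,q)$.* Keep $P$ at $t$. At some location to the right of $t$, the nearest facility of $Q$ is $t$. Hence the image set of $Q$ has a hole $(t,r)$. If $r\le t+\eta(t-z)$, moving $Q$ just left of $r$ gives a close pair with a facility to the right of $Q$, contrary to (1). So for every close pair $(t,q)$, the image set meets $[t,q]$ only in $t$, and (1) gives the claim.

*Step 2: $T$ contains $[b,\infty)$.* Let $t\in T$, and keep $Q$ at $q=t+\eta(t-z)$. Then $(p,q)$ is close for every $p\in[t,q)$. By Step 1, the image set of $P$ contains $t$. If it missed a point of $(t,q)$, it would have a hole with left end $l\in[t,q)$. Moving $P$ just right of $l$ would put its nearest facility on its left, contrary to (1). Thus $P$ is covered at each $p\in[t,q)$, and $G_2(p,q)=p$ by (1). We have shown that $t\in T$ implies $[t,t+\eta(t-z))\subseteq T$. For $t\ge b$, these intervals have length at least $\eta(b-z)$, so the claim follows.

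*Step 3: Conclusion.* Suppose that $P$ is not covered at some $(p,q)$ with $p\ge b$. Its hole has a right end $r>b$. Move $P$ to a point $t>b$ just left of $r$, near enough that $(t,r)$ is close, and then move $Q$ to $r$. Now $r\in G(t,r)$. But Steps 1 and 2 give $G_2(t,r)=t<r$, a contradiction. ∎

## 3 The Characterization for 2-Facility Location: Outline

We now state the main result, derive its consequences, and give the two intermediate theorems on which it rests.

**Theorem 3.1.** *Let $F$ be a nice mechanism for 2-Facility Location on the real line with $n\ge4$ agents. Then either $\min x\in F(x)$ and $\max x\in F(x)$ for every instance $x$, or there is a unique agent $j$ such that $x_j\in F(x)$ for every instance $x$.*

For $n\ge5$, this is Theorem 3.1 of [3]. The first alternative says that $F(x)=(\min x,\max x)$ unless all reports coincide. In that degenerate case the spare facility can be placed anywhere without affecting niceness, so the statement in [3] must be read in the same way. The Combined mechanism of [3, Section 3] shows that the theorem fails for $n=3$.

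The two consequences drawn in [3] follow as they do there.

**Corollary.** *For 2-Facility Location on the line with $n\ge4$ agents, every anonymous nice mechanism has facilities at both extremes of every instance, and every nice mechanism has approximation ratio at least $n-2$.*

*Proof.* An anonymous mechanism is invariant under permutations of the agents, so it cannot have a unique dictator. For the lower bound, put one agent at $0$ (the dictator, if there is one), $n-2$ agents at $1$, and one agent at $n$. The optimal cost is at most $1$, and $F$ has a facility at $0$. If the other facility lies in $(0,2)$, the last agent pays at least $n-2$. Otherwise, the agents at $1$ pay $n-2$ in total. ∎

A *triple* is an ordered partition $(A,B,C)$ of $N$ into nonempty sets. Once a triple is fixed, $F(a,b,c)$ denotes the outcome with $A$ at $a$, $B$ at $b$, and $C$ at $c$, whatever the order of these three numbers. The triple is *central* if $b\in F(a,b,c)$ for some $a<b<c$. It *fits* an instance $x$ if $x_i<x_j<x_k$ for all $i\in A$, $j\in B$, and $k\in C$.

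**Theorem 3.2.** *Let $F$ be a nice mechanism with $n\ge 3$ agents.*

- (a) *If $(A,B,C)$ is central, then $b\in F(a,b,c)$ for all $a<b<c$.*
- (b) *If no central triple fits $x$, then $\min x,\max x\in F(x)$. In particular, if $(A,B,C)$ is not central, then $F(a,b,c)=(a,c)$ for all $a<b<c$.*

**Theorem 3.3.** *Let $F$ be a nice mechanism with $n\ge4$ agents. If some triple is central, then there is an agent $j$ such that every triple of the form $(A,\{j\},C)$ is central.*

## 4 Central and Non-Central Triples: The Proof of Theorem 3.2

### 4.1 Central Triples

Fix any triple $(A,B,C)$ and keep $A$ at $a$. We apply Lemma 2.3 with $P=B$, $Q=C$, $z=a$, and $\eta=1/(\rho n+2)$. Condition (i) is Proposition 2.1(a). For (ii), the optimal cost at a close pair $(p,q)$ is at most $n(q-p)$. Hence $A$ has a facility within distance $\rho n(q-p)$, and
$$F_1(a,p,q)\le a+\rho n(q-p)\le p-2(q-p)<2p-q. \tag{2}$$
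The lemma and its mirror image give two rules, valid for every triple and all $a<b<c$:

- **(R)** If $F_2(a,b,c)=b$, then $t\in F(a,t,c')$ for all $t\ge b$ and all $c'\in\mathbb R$.
- **(L)** If $F_1(a,b,c)=b$, then $t\in F(a',t,c)$ for all $t\le b$ and all $a'\in\mathbb R$.

Together, these rules allow us to send $C$ far away while $B$ stays covered.

**Lemma 4.1.** *If $a<b<c$ and $b\in F(a,b,c)$, then there is $a'<b$ such that $F_1(a',b,c')=b$ for all sufficiently large $c'$.*

*Proof.* We first find $a'<b$ with $F_2(a',b,c)=b$. If $a'=a$ does not work, then $F_1(a,b,c)=b$. By (L), $b\in F(a',b,c)$ for all $a'$, and by Proposition 2.1(b), $b$ is the right facility once $a'$ is sufficiently negative.

Now (R) gives $b\in F(a',b,c')$ for all $c'$. By Proposition 2.1(b), $b$ is the left facility once $c'$ is sufficiently large. ∎

Next we improve the range $t\ge b$ in (R) to $t>a$.

**Lemma 4.2.** *If $a<b<c$ and $F_2(a,b,c)=b$, then $t\in F(a,t,c')$ for all $t>a$ and all $c'\in\mathbb R$.*

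*Proof.* Let $\theta\in[a,b]$ be the infimum of all $t>a$ such that $F_2(a,t,c')=t$ for some $c'>t$. By (R),
$$t\in F(a,t,c')\qquad\text{for all }t>\theta\text{ and all }c'. \tag{3}$$
It remains to rule out $\theta>a$. In that case, choose a close pair $(p,q)$, with base point $a$, such that $p<\theta<q$. The coalition $B$ is not covered at $(a,p,q)$. Otherwise $p$ would be the right facility, by (2), contrary to the definition of $\theta$. By (3), the right end $r$ of its hole satisfies $p<r\le\theta<q$.

Move $B$ just left of $r$, and then move $A$ to $r$. Now $A$ is covered at $r$, with $B$ on its left and $C$ on its right. Apply Lemma 4.1, and then (L), to the triple $(B,A,C)$. It follows that if $C$ is sufficiently far to the right, then $A$ is covered at every location up to $r$, wherever $B$ stands. Since $a<r$, this and (3) give
$$F(a,\theta+1,c')=(a,\theta+1)$$
for all sufficiently large $c'$, where the arguments are again the locations of $A$, $B$, and $C$. This contradicts Proposition 2.1(b). ∎

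*Proof of Theorem 3.2(a).* Let $(A,B,C)$ be central, and let $a_0<b_0<c_0$. By Lemma 4.1, there are $a<b<c$ with $c>a_0$ and $F_1(a,b,c)=b$. The mirror image of Lemma 4.2 gives $t\in F(a_0,t,c)$ for every $t<c$. Choose $t$ so that $(t,c)$ is a close pair with base point $a_0$. Then $F_2(a_0,t,c)=t$ by (2), and Lemma 4.2 gives $b_0\in F(a_0,b_0,c_0)$. ∎

### 4.2 Non-Central Triples

*Proof of Theorem 3.2(b).* We use induction on the number of distinct locations in $x$. If there are at most two, Proposition 2.1(a) applies. Otherwise, let $A$ be the set of agents at $\min x$, let $C$ be the set of agents at $\max x$, and let $B$ be the rest. The triple $(A,B,C)$ fits $x$, so it is not central.

Suppose that $C$ is not covered, and let $b$ be the second largest location in $x$. Moving $C$ to $b$ gives an instance with fewer locations, and every triple that fits this instance also fits $x$. By induction, $b$ is a facility there, so $b$ belongs to the image set of $C$. Hence the hole containing $\max x$ has a left end $l\ge b>\min x$.

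Move $C$ just right of $l$, and then move all agents of $B$ to $l$. Now $B$ is covered strictly between $A$ and $C$, so $(A,B,C)$ is central, a contradiction. Thus $C$ is covered, and by symmetry so is $A$.

The last assertion of the theorem holds because only one triple fits an instance with exactly three locations. ∎

## 5 From a Coalition to a Single Agent: The Proof of Theorem 3.3

Our second application of Lemma 2.3 keeps two coalitions fixed instead of one.

**Lemma 5.1 (Splitting).** *Let $(A,B,C)$ be central, and partition $B$ into nonempty sets $B'$ and $B''$. Then $(A\cup B',B'',C)$ or $(A,B',B''\cup C)$ is central.*

*Proof.* Suppose that neither is central. Put $B'$ at $0$ and $A$ at some $a<0$. Let $G(p,q)$ be the outcome with $B''$ at $p$ and $C$ at $q$. By Proposition 2.1(b), we can fix $a$ so that $G_1(2,3)<-2$.

Let $0<p<q$. There are three ways to merge two neighboring coalitions, and Theorem 3.2 applies to each. With Proposition 2.1(c), it gives the following.

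- If $A$ moves to $0$, it gets a facility there, because $(A\cup B',B'',C)$ is not central. Hence $G_1(p,q)\le0$.
- If $B'$ moves to $p$, it gets a facility there, because $(A,B,C)$ is central. Hence $G(p,q)$ has a facility in $[-p,p]$.
- If $C$ moves to $p$, it gets a facility there, because $(A,B',B''\cup C)$ is not central. Hence $p\in G(p,p)$ and $G_2(p,q)\ge p$.

Take $P=B''$, $Q=C$, $z=0$, and $\eta=1/2$ in Lemma 2.3. The third item gives condition (i). The first gives condition (ii), since $2p-q>0$ for close pairs. Moreover, as $G_1(2,3)<-2$, the second and third items force $G_2(2,3)=2$.

The lemma therefore yields $2\in G(2,q)$ for all $q$. By the first item, $G_2(2,q)=2$ for all $q>2$. This contradicts Proposition 2.1(b). ∎

**Lemma 5.2.** *A central triple $(A,B,C)$ remains central if one agent is transferred from $A$ to $C$, or from $C$ to $A$, provided that both sets remain nonempty.*

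*Proof.* By symmetry, consider transferring $i\in A$. By Lemma 4.1, there are $a<b<c$ with $F_1(a,b,c)=b$, so agent $i$ has positive cost. If $(A\setminus\{i\},B,C\cup\{i\})$ were not central, she could report $c$ and obtain a facility at $a$, by Theorem 3.2(b). This contradicts strategyproofness. ∎

*Proof of Theorem 3.3.* By Lemma 5.1, a central triple with the smallest possible middle set has the form $(A,\{j\},C)$.

The triples with middle set $\{j\}$ correspond to the nonempty proper subsets $A$ of $M=N\setminus\{j\}$. By Lemma 5.2, two such subsets that differ in one agent are either both central or both not. These steps connect all nonempty proper subsets of $M$. Indeed, each of them can be shrunk to a singleton, and two singletons $\{i\}$ and $\{k\}$ are linked through $\{i,k\}$, which is a proper subset because $|M|\ge3$. ∎

## 6 Arbitrary Instances: The Proof of Theorem 3.1

If no triple is central, Theorem 3.2(b) gives the first alternative. Otherwise, let $j$ be the agent provided by Theorem 3.3.

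Suppose that $j$ is not covered in some instance $x$, and let $(l,r)$ be the hole containing $x_j$. Fix an agent $k\ne j$. We have $x_k<r$ or $x_k>l$, and by symmetry we assume $x_k<r$. Move $j$ to a point $t>x_k$ just left of $r$, and then move all agents other than $j$ and $k$ to $r$. One facility is at $r$. The other is at $t$, by Theorem 3.2(a), because $(\{k\},\{j\},N\setminus\{j,k\})$ is central.

Agent $k$ thus pays $t-x_k$, while the optimal cost is at most $r-t$. As $t\to r$, this contradicts the bounded approximation ratio. Hence $x_j\in F(x)$ for every instance $x$.

Finally, suppose that two agents had this property. Placing them at $0$ and $1$ would fix both facilities, even as the remaining agents move together to $+\infty$. This contradicts Proposition 2.1(b), so $j$ is unique. ∎

## 7 Discussion and Open Problems

The assumption $n\ge4$ is used only in the last sentence of Section 5. With three agents, no transfer connects $(\{i\},\{j\},\{k\})$ to $(\{k\},\{j\},\{i\})$, so one of these triples can be central while the other is not. This accounts for the partial dictators found in [3].

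The proof sends coalitions arbitrarily far away, so it does not apply as written to a bounded interval. It also does not address the question, raised in [3], of whether non-anonymous nice mechanisms exist for three or more facilities. It would be interesting to know whether Lemma 5.1 has an analogue in either setting.
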